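\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\ep}{\epsilon}
\newcommand{\vb}[1]{\mathbf{#1}}

\title{Capacity Scaling of the Symmetric Generalized Amplitude Damping Queue-Channel with a Shared Bath}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the symmetric generalized amplitude damping (GAD) queue-channel, qubits decohere at a rate $\kappa$ while they wait in a buffer. If each qubit has its own bath, the classical capacity is known to be achieved without entanglement, and for an M/M/1 queue it vanishes in heavy traffic. We ask what happens if all qubits in the buffer couple identically to one bath. Each qubit then sees the same channel as before, yet both conclusions fail. We assume first-come first-served order and a receiver who knows the arrival and departure times. First, we give a positive lower bound on the capacity that does not depend on the waiting times. Second, for an M/M/1 queue with service rate $\mu$ and small $\kappa/\mu$, we show that the capacity, optimized over the arrival rate, is $\mu\,[1-\Theta((\kappa/\mu)^{2/3})]$. With product codewords it is only $\mu\,[1-\Theta((\kappa/\mu)^{1/2})]$, and separable decoding loses at least this order whatever the codewords. The exponent $2/3$ therefore requires entanglement at both ends. It is attained by codewords that are spin squeezed on all length scales up to about $(\mu/\kappa)^{2/3}$ qubits.
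\end{abstract}

\section{Introduction}

A qubit that waits for a busy transmitter decoheres as it waits. Quantum queue-channels~\cite{CJM,MJC} describe the resulting conflict: a higher arrival rate $\lambda$ supplies more qubits per second, but makes each of them noisier.

Siddhu, Chatterjee, Jagannathan, Mandayam and Tayur~\cite{SCJMT} solved this problem for the symmetric generalized amplitude damping channel (GADC). When a qubit that waits for time $W$ has damping parameter $p=1-e^{-\kappa W}$, they found the capacity
\begin{equation}
\lambda\,\EX\Big[1-h_2\Big(\frac{1-e^{-\kappa W/2}}{2}\Big)\Big]\quad\text{bits per unit time},
\label{eq:private}
\end{equation}
where $h_2$ is the binary entropy and $W$ is the stationary waiting time. They drew two lessons for design. Neither entangled codewords nor joint measurements are needed. Also, $\lambda$ should be kept away from the service rate $\mu$, since \eqref{eq:private} tends to zero as $\lambda\uparrow\mu$ in an M/M/1 queue.

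Formula~\eqref{eq:private} assumes that the qubits decohere independently once their waiting times are given. In effect, each qubit has a private bath. But qubits in a queue occupy the same buffer at the same time. The symmetric GADC is the average effect of a white-noise transverse field, and a field that is uniform across the buffer acts on all the waiting qubits together. No single-qubit test can tell this \emph{shared bath} from private baths. We therefore ask: (a) does congestion still destroy the capacity, and (b) is entanglement still unnecessary?

\subsection{Our Contributions}

The answer to both questions is no. Let $\ep=\kappa/\lambda$ be the decoherence per mean inter-arrival time. Throughout, qubits leave in their order of arrival, the receiver knows the timing, and the shared bath is the only noise.

We first prove achievable rates that do not depend on the waiting times. Product codewords carry at least $e^{-8\ep}/16$ bits per qubit for every $\ep$ (Proposition~\ref{prop:pair}), and $1-O(\ep^{1/2})$ bits per qubit for small $\ep$. Entangled codewords carry $1-O(\ep^{2/3})$ bits per qubit (Theorem~\ref{thm:ach}).

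Next, we show that both exponents are optimal when the queue is congested, and that separable decoding then also loses at least order $\ep^{1/2}$ (Theorem~\ref{thm:conv}). For the M/M/1 queue with small $\kappa/\mu$, this determines the loss at the best arrival rate up to absolute constant factors (Theorem~\ref{thm:mm1}).

The following picture guides the proofs. A run of $L$ consecutive qubits shares one rotation, except while it enters and leaves the buffer. Entering and leaving twist the run by an angle of about $\sqrt{\ep L}$. The twist creates about one bit of entropy when $\ep L$ times the variance of the run's total spin is about one. For a product state this variance is of order $L$, which gives $L\approx\ep^{-1/2}$. However, the commutator $[J^x,J^y]=iJ^z$ is typically only of order $\sqrt L$. Entangled states can reach a variance of this smaller order while still filling the Hilbert space, which gives $L\approx\ep^{-2/3}$.

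Sec.~\ref{sec:prelim} contains two entropy estimates. Sec.~\ref{sec:model} defines the channel and gives a coding lemma. Secs.~\ref{sec:ach} and~\ref{sec:conv} prove the lower and upper bounds on capacity, and Sec.~\ref{sec:design} applies them to the M/M/1 queue. Sec.~\ref{sec:end} lists what remains open.

\subsection{Related Work}

The queue-channel capacities of~\cite{CJM,MJC,SCJMT}, and their extension to unital qubit noise~\cite{Unital}, rest on conditional independence. For the symmetric GADC they also use King's additivity theorem~\cite{King}. Additivity has recently been proved for amplitude damping~\cite{TZBW} and for every GADC~\cite{Fang,OpenAI}. These theorems concern tensor products of channels and do not apply to a shared bath.

Collective damping goes back to Dicke~\cite{Dicke}. A fixed set of qubits under collective noise has noiseless subspaces~\cite{ZR}, and can carry asymptotically one bit per qubit~\cite{BRS}. In a queue, the set of qubits coupled to the bath changes at every arrival and departure.

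Entanglement is known to help over two uses of a channel with correlated noise~\cite{MP,BDB}. The closest model to ours is that of Demkowicz-Dobrza\'nski, Kolenderski and Banaszek~\cite{DKB}, in which the rotations of consecutive qubits follow a diffusion on $SU(2)$. They describe the channel for any number of qubits and study its capacities for three. We know of no earlier determination of the order of the capacity loss for a long stream under such noise.

Several of our tools have precedents. Squeezing by successive measurements of three spin components was proposed by T\'oth and Mitchell~\cite{TM}; we apply it on every dyadic scale. Lemma~\ref{lem:fisher} bounds information by Fisher information, in the tradition of~\cite{Efr}. The chain-rule step in Lemma~\ref{lem:comm} is the method of~\cite{YHHS,BEHY}. The heat kernel in Lemma~\ref{lem:bridge} is studied in~\cite{BB}, and we derive the estimates we need.

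\section{Preliminaries}
\label{sec:prelim}

Entropies are in nats and capacities are in bits. Hilbert spaces are finite dimensional, and $[\varphi]$ is the projector onto a unit vector $\varphi$. We write $X\lesssim Y$ if $X\le KY$ for an absolute constant $K$.

The function $g(x)=(1+x)\ln(1+x)-x\ln x$ is the largest entropy of a distribution on $\{0,1,2,\dots\}$ with mean $x$. It is increasing, concave and subadditive. It satisfies $\ln(1+x)\le g(x)$ and $g(x^2)\lesssim\ln(1+x)$. Splitting the sum at $m=y^{1/q}$ shows that
\begin{equation}
\sum_{m=1,2,4,\dots} m\,g(y\,m^{-q})\lesssim y^{1/q},\qquad q\in\{3/2,2\},\quad y\ge0.
\label{eq:dyadic}
\end{equation}

\subsection{Entropy of a Random Pure State}

\begin{lemma}
\label{lem:fisher}
Let $\xi_0,\xi_1,\dots$ be independent, with $\xi_k$ standard Gaussian for $k\ge1$. Let $\EX_k$ denote the average over $\xi_k$ alone. Let $\varphi(\xi)$ be a unit vector which, for each $k\geq 1$, has a version that is continuously differentiable in $\xi_k$. Then
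\[
S(\EX[\varphi])\le \EX\, S(\EX_0[\varphi])+\sum_{k\ge1}g(\nu_k),\qquad
\nu_k=\EX\big(\|\partial_k\varphi\|^2-|\langle\varphi,\partial_k\varphi\rangle|^2\big).
\]
\end{lemma}

\begin{proof}
Let $\rho_k$ be the average of $[\varphi]$ over all $\xi_j$ with $j>k$, so that $\rho_{-1}=\EX[\varphi]$. Martingale convergence gives $\EX S(\rho_k)\to0$. The pair $(\rho_k,\rho_{k-1})$ is an average of the pairs $([\varphi],\EX_k[\varphi])$. By joint convexity of relative entropy,
\[
\EX S(\rho_{k-1})-\EX S(\rho_k)=\EX D(\rho_k\|\rho_{k-1})\le \EX D\big([\varphi]\,\|\,\EX_k[\varphi]\big)=\EX S(\EX_k[\varphi]).
\]
Hence $S(\EX[\varphi])\le\sum_{k\ge0}\EX S(\EX_k[\varphi])$.

Fix $k\ge1$ and all variables other than $\xi_k$. Choose the phase of $\varphi$, as a function of $\xi_k$, so that $\langle\varphi,\partial_k\varphi\rangle=0$. This changes neither $[\varphi]$ nor the integrand of $\nu_k$. Expand $\varphi=\sum_j H_j(\xi_k)v_j$ in orthonormal Hermite polynomials. Then
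\[
\EX_k[\varphi]=\sum_j v_jv_j^\dagger,\qquad \sum_j\|v_j\|^2=1,\qquad \sum_j j\|v_j\|^2=\EX_k\|\partial_k\varphi\|^2 .
\]
The entropy of a mixture of pure states is at most that of its weights. So $S(\EX_k[\varphi])\le g(\EX_k\|\partial_k\varphi\|^2)$, and concavity of $g$ finishes the proof.
\end{proof}

\subsection{Mixtures of Non-commuting Unitaries}

For unitaries $U,V$ on a space with maximally mixed state $\tau$, define
\begin{equation}
\MC_{U,V}(\rho)=\tfrac12\rho+\tfrac14U\rho U^\dagger+\tfrac14V\rho V^\dagger,\qquad
\eta(U,V)=\big|1-\Tr(\tau\,U^\dagger V^\dagger UV)\big|.
\label{eq:mix}
\end{equation}
The loss in the next bound does not depend on the dimension, and it adds up even for entangled inputs.

\begin{lemma}
\label{lem:comm}
The Holevo information of the channel $\mathrm{id}\otimes\MC_{U_1,V_1}\otimes\dots\otimes\MC_{U_m,V_m}$ on $\HC=\HC_0\otimes\dots\otimes\HC_m$ is at most
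\[
\ln\dim\HC-\sum_{k=1}^m\big(\eta(U_k,V_k)/24\big)^4 .
\]
\end{lemma}

\begin{proof}
The channel $\MC_{U,V}$ has the eight Kraus operators $A_y=(I+\zeta U)/4$ and $(I+\zeta V)/4$, where $\zeta\in\{\pm1,\pm i\}$. Regard them as a measurement, with outcome $Y_k$ on factor $k$.

Fix an input ensemble with label $M$. Let $B=B_0\cdots B_m$ be the output, and let $\bar\omega_k$ be the average state of $B_k$. Subadditivity gives $\ln\dim\HC-S(B)\ge\sum_kD(\bar\omega_k\|\tau_k)$. The chain rule and data processing give
\[
S(B|M)\ge I(Y_1\cdots Y_m;B|M)\ge\sum_kI(Y_k;B_k|M,Y_{<k}).
\]
Therefore $\ln\dim\HC-I(M;B)\ge\sum_k\Delta_k$, where $\Delta_k=D(\bar\omega_k\|\tau_k)+I(Y_k;B_k|M,Y_{<k})$.

Fix $k$ and drop it from the notation. Let $\rho$ be the input to this factor given $(M,Y_{<k})$, and let $\omega=\MC_{U,V}(\rho)$, so that $\EX\omega=\bar\omega$. Put
\[
\delta=\sum_y\big\|A_y\rho A_y^\dagger-\Tr(A_y\rho A_y^\dagger)\,\omega\big\|_1 .
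\]
Pinsker's inequality gives $\EX\delta\le\sqrt{2\Delta}$ and $\|\bar\omega-\tau\|_1\le\sqrt{2\Delta}$.

For the four operators built from $U$ we have $\sum_\zeta\bar\zeta A_y\rho A_y^\dagger=U\rho/4$. With $u=\Tr U\rho$, it follows that $1-|u|\le\|U\rho-u\omega\|_1\le4\delta$. By Cauchy--Schwarz for the first bound below, and by purifying $\rho$ for the second,
\[
\|(U-u)\rho\|_1\le\sqrt{1-|u|^2}\le\sqrt{8\delta},\qquad \|U\rho U^\dagger-\rho\|_1\le2\sqrt{8\delta}.
\]
The same holds for $V$ and $v=\Tr V\rho$. Since $[U,V]=[U-u,V-v]$, we get $\|[U,V]\rho\|_1\le4\sqrt{8\delta}$. Also $\|\omega-\rho\|_1\le\sqrt{8\delta}$. Thus
\[
\eta\le\|[U,V]\tau\|_1\le\EX\|[U,V]\rho\|_1+2\EX\|\omega-\rho\|_1+2\|\bar\omega-\tau\|_1
\le6\sqrt8\,(2\Delta)^{1/4}+2\sqrt{2\Delta}.
\]
This gives $\eta\le24\Delta^{1/4}$ when $\Delta\le1$. When $\Delta>1$, the same bound holds because $\eta\le2$.
\end{proof}

\section{Generalized Amplitude Damping in a Shared Bath}
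\label{sec:model}

\subsection{The Queue-Channel}

Qubit $i$ enters the buffer at time $a_i$ and leaves at time $d_i\geq a_i$. Its waiting time is $W_i=d_i-a_i$.

\begin{definition}
A \emph{schedule of rate $\lambda$} is a random pair of nonnegative, nondecreasing sequences $(a_i)$, $(d_i)$ with $a_i\le d_i$, such that $a_n/n\to1/\lambda$ and $d_n/n\to1/\lambda$ almost surely.
\end{definition}

Every stable first-come first-served G/G/1 queue gives such a schedule. As in~\cite{SCJMT}, the schedule is independent of the message and is known only to the receiver.

Let $\vb s_i=(\sigma^x_i,\sigma^y_i,\sigma^z_i)/2$. Let $\vb J(t)=\sum_{i:\,a_i\le t<d_i}\vb s_i$ be the total spin in the buffer. The shared bath acts by
\begin{equation}
\dot\rho=-\frac\kappa2\Big(\big[J^x(t),[J^x(t),\rho]\big]+\big[J^y(t),[J^y(t),\rho]\big]\Big).
\label{eq:master}
\end{equation}
Equivalently, the collective jumps $J^x\pm iJ^y$ each have rate $\kappa/2$. Deleting the cross terms between different qubits gives the model behind~\eqref{eq:private}.

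Let $B^x,B^y$ be independent Brownian motions, independent of the schedule and the message. Define $G(t,r)\in SU(2)$ by the Stratonovich equation
\[
d_tG(t,r)=-i\sqrt\kappa\,(s^x\circ dB^x_t+s^y\circ dB^y_t)\,G(t,r),\qquad G(r,r)=I .
\]
By It\^o's formula, the channel defined by~\eqref{eq:master} is
\begin{equation}
\NC(\rho)=\EX\,U\rho U^\dagger,\qquad U=\bigotimes_iG(d_i,a_i),
\label{eq:channel}
\end{equation}
where the average is over the Brownian motions. The Bloch vector of qubit $i$ is multiplied by $\mathrm{diag}(e^{-\kappa W_i/2},e^{-\kappa W_i/2},e^{-\kappa W_i})$. This is exactly the symmetric GADC with $p=1-e^{-\kappa W_i}$.

\begin{definition}
The capacity $C_{jj}$ is $\lambda$ times the supremum of the rates, in bits per qubit, that are achievable on the first $n$ qubits with vanishing average error as $n\to\infty$. For $C_{pj}$, the codewords must be product states or mixtures of them. For $C_{jp}$, the elements of the decoding POVM must be fully separable; this allows adaptive qubit-by-qubit measurements.
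\end{definition}

\emph{In all proofs we choose the unit of time so that $\kappa=1$, and hence $\lambda=1/\ep$.}

Define $R(r,t)\in SO(3)$ by $G(t,r)^\dagger(\vb v\cdot\vb s)G(t,r)=(R(r,t)\vb v)\cdot\vb s$, and put $R(t,r)=R(r,t)^{-1}$. Then $R(r,t)R(t,t')=R(r,t')$, and rotations over disjoint time intervals are independent. With $w=|t-r|$,
\begin{equation}
\EX R(r,t)=\mathrm{diag}(e^{-w/2},e^{-w/2},e^{-w}),\qquad
\EX\|R(r,t)-I\|^2\le6-2\Tr\EX R(r,t)\le4w .
\label{eq:rot}
\end{equation}

The \emph{span} of a block of consecutive qubits $i,\dots,j$ is
\[
\theta=(a_j-a_i)+(d_j-d_i).
\]
It measures how long the block takes to enter and to leave, and ignores how long it waits. If the stream is cut into blocks of length $N$ with spans $\theta_1,\theta_2,\dots$, then almost surely
\begin{equation}
\limsup_{m\to\infty}\frac1m\sum_{k\le m}\theta_k\le2N\ep .
\label{eq:span}
\end{equation}

\subsection{Block Codes and an Induced Channel}

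\begin{lemma}
\label{lem:code}
Let $\psi$ be a random pure state of $N$ qubits with $\EX[\psi]=I/2^N$. Let $\NC_k$ be the channel~\eqref{eq:channel} on the $k$th block of $N$ qubits. Suppose that almost surely
\[
\limsup_{m\to\infty}\frac1{mN}\sum_{k\le m}\EX_\psi S\big(\NC_k([\psi])\big)\le\sigma .
\]
Then tensor products of states from this ensemble achieve every rate below $1-\sigma/\ln2$ bits per qubit.
\end{lemma}

\begin{proof}
Fix the schedule and $\delta>0$. Draw codewords $\psi_1\otimes\dots\otimes\psi_m$ with independent blocks, and put $\omega_k=\NC_k([\psi_k])$. Test for a codeword with the spectral projector $\Pi$ of $\bigotimes_k\omega_k$ onto eigenvalues at least $e^{-mN(\sigma+\delta)}$. Its rank is at most $e^{mN(\sigma+\delta)}$.

Suppose that this codeword is sent. Measure block $k$ in an eigenbasis of $\omega_k$, and let $Z_k$ be minus the logarithm of the eigenvalue obtained. The test accepts with probability $\Pr(\sum_kZ_k\le mN(\sigma+\delta))$. The variable $Z_k$ has mean $\EX_\psi S(\omega_k)$, and its variance is bounded in terms of $N$.

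Two of these variables are independent if one block leaves before the other arrives. Since $a_n/n$ and $d_n/n$ have the same positive limit, this holds for all but $o(m^2)$ pairs. By Chebyshev's inequality, the test accepts with probability $1-o(1)$.

An independently drawn codeword has average output $I/2^{mN}$. It therefore passes the test with probability at most $2^{-mN}e^{mN(\sigma+\delta)}$. The Hayashi--Nagaoka inequality~\cite{HN} states that
\[
I-(P+Q)^{-1/2}P(P+Q)^{-1/2}\le2(I-P)+4Q\qquad(0\le P\le I,\ Q\ge0).
\]
So the square-root measurement built from the tests has vanishing expected error at all rates below $1-(\sigma+\delta)/\ln2$. Average over the schedule by dominated convergence, and then fix a good codebook.
\end{proof}

A two-qubit induced channel already answers question (a). It encodes in relative orientation, as in~\cite{BRS,BDB}.

\begin{proposition}
\label{prop:pair}
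For every schedule of rate $\lambda$ and every $\kappa>0$, we have $C_{pj}\ge\lambda e^{-8\kappa/\lambda}/16$.
\end{proposition}

\begin{proof}
Give two consecutive qubits the Bloch vectors $z_1\hat{\vb z}$ and $z_2\hat{\vb z}$, with independent uniform signs. Their output is found in the singlet state with probability $(1-z_1z_2\beta)/4$, where
\[
\beta=\EX\,\hat{\vb z}^TR(a_1,d_1)R(a_2,d_2)^T\hat{\vb z}.
\]
If $a_2\le d_1$, put $\vb v=R(a_2,d_1)^T\hat{\vb z}$. Independence and~\eqref{eq:rot} give
\[
\beta=e^{-(a_2-a_1)}\,\EX\big(\vb v^T(\EX R(d_1,d_2))\vb v\big)\ge e^{-\theta}.
\]
If $a_2>d_1$, then $\beta=e^{-W_1-W_2}\ge e^{-\theta}$.

By Holevo's bound and Pinsker's inequality, $2\ln2-\EX_\psi S(\NC([\psi]))\ge2(\beta/4)^2\ge e^{-2\theta}/8$. Now apply~\eqref{eq:span} with $N=2$, Jensen's inequality and Lemma~\ref{lem:code}.
\end{proof}

\section{Achievable Rates with Squeezed Codewords}
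\label{sec:ach}

\subsection{The Input Ensemble}

For an interval $\mathcal I$ of qubit indices, write $\vb J_{\mathcal I}=\sum_{i\in\mathcal I}\vb s_i$.

\begin{lemma}
\label{lem:ens}
For every power of two $L$, there is a random pure state of $L$ qubits with mean $I/2^L$ and the following property. If $\psi$ is a tensor product of independent copies of it, $\mathcal I$ is an interval of $n$ qubits, and $\vb v$ is a unit vector, then
\begin{equation}
\EX_\psi\Var_\psi(\vb v\cdot\vb J_{\mathcal I})\lesssim \Lambda(n):=\sqrt n+n/\sqrt L .
\label{eq:squeeze}
\end{equation}
\end{lemma}

\begin{proof}
A measurement of an observable $J$ with resolution $\varsigma$ has the Kraus operators
\[
A_y=(2\pi\varsigma^2)^{-1/4}e^{-(J-y)^2/4\varsigma^2},\qquad y\in\mathbb R .
\]
Averaged over $y$, it acts as the unitary $e^{-i\phi J}$, where $\phi$ is a centered Gaussian with standard deviation $1/(2\varsigma)$.

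Start from a uniformly random computational basis state. For $j=0,1,\dots,\log_2L$, in this order, measure the three components of $\vb J_{\mathcal I}$ on every dyadic interval of length $2^j$, with resolution $2^{j/4}$. Let $\psi$ be the final state given all outcomes. It is pure. Its mean is $I/2^L$, because each averaged measurement is unital.

Consider one of these measurements, of a component $J$ at level $j$, with outcome $y$. Average over all other outcomes. The state before the measurement becomes $I/2^L$. The later measurements become a random tensor product $O$ of rotations, independent of $y$. Since $\int A_y^2\,dy=I$, $\int yA_y^2\,dy=J$ and $\int y^2A_y^2\,dy=J^2+\varsigma^2$,
\[
\EX\Var_\psi J\le\EX\|(J-y)\psi\|^2=2^{j/2}+\EX\,2^{-L}\Tr(O^\dagger JO-J)^2 .
\]
On each qubit, the sum of the absolute rotation angles in $O$ has root mean square at most $\frac32\sum_{j'\ge j}2^{-j'/4}\le10\cdot2^{-j/4}$. Traceless operators on different qubits are orthogonal. So the last term is at most $\frac14\,2^j\cdot100\cdot2^{-j/2}$, and $\EX\Var_\psi J\le26\cdot2^{j/2}$.

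An interval of length $n$ inside one copy is a disjoint union of dyadic intervals, with at most two of each length. The triangle inequality for $(\EX\Var)^{1/2}$, over these intervals and the three components, gives a mean variance $\lesssim\sqrt n$. A general interval consists of at most $n/L$ whole copies and two partial ones. Their variances add, which proves~\eqref{eq:squeeze}.
\end{proof}

\subsection{Output Entropy of a Block}

\begin{lemma}
\label{lem:block}
Let $N$ be a multiple of $L$, and let $\psi$ be the ensemble of Lemma~\ref{lem:ens} on a block of $N$ qubits with span $\theta$. With $\kappa=1$,
\[
\EX_\psi S\big(\NC([\psi])\big)\lesssim\ln(N+1)+(\theta\sqrt N)^{2/3}+(\theta N)^{1/2}L^{-1/4}+\theta\sqrt Z,
\qquad Z=N\min(1,L^{-1/2}+\theta).
\]
\end{lemma}

\begin{proof}
Number the qubits $1,\dots,N$. For a list of vectors $\vb h=(\vb h_i)$, define the seminorm $\|\vb h\|_*$ by
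\[
\|\vb h\|_*^2=\EX_\psi\Var_\psi\Big(\sum_i\vb h_i\cdot\vb s_i\Big).
\]
Since $\EX[\psi]$ is maximally mixed,
\begin{equation}
\|\vb h\|_*^2\le\tfrac14\sum_i|\vb h_i|^2 .
\label{eq:crude}
\end{equation}

\emph{Step 1: independent variables.} Put $t_*=\max(a_N,d_1)$, $F_1=[a_1,a_N]$ and $F_2=[t_*,d_N]$. Both intervals have length at most $\theta$. The unitary in~\eqref{eq:channel} is $U=U_2\,\xi_0^{\otimes N}U_1$, where $\xi_0=G(t_*,a_N)$ and $U_j$ depends only on the noise in $F_j$.

On each of these intervals $F$ that has positive length, expand $dB^x$ and $dB^y$ in the Haar basis. The basis has one constant function. For each $m=1,2,4,\dots$ it also has $m$ functions of integral zero, with values $\pm\ell^{-1/2}$ on disjoint intervals of length $\ell=|F|/m\le\theta/m$. The coefficients $\xi_1,\xi_2,\dots$ are independent standard Gaussians, independent of $\xi_0$.

We apply Lemma~\ref{lem:fisher} to $\varphi=U\psi$. With the other variables fixed, $\varphi$ is a homogeneous polynomial of degree $N$ in the four entries of $\xi_0$. Thus $S(\EX_0[\varphi])\le3\ln(N+1)$. This is the whole cost of the time that the block spends together in the buffer.

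Now take the coefficient belonging to a Haar function $f$ and an axis $\vb e\in\{\hat{\vb x},\hat{\vb y}\}$. Increasing it by $x$ replaces $G_t=G(t,a_1)$ by $G_tY_t$, where
\[
\dot Y_t=-ixf(t)\,G_t^\dagger(\vb e\cdot\vb s)G_t\,Y_t,\qquad Y_{a_1}=I .
\]
This follows from the Stratonovich product rule. The solution is smooth in $x$, which supplies the version needed in Lemma~\ref{lem:fisher}. Differentiating gives
\[
iU^\dagger\partial U=\sum_i\vb h_i\cdot\vb s_i,\qquad \vb h_i=\int_{a_i}^{d_i}f(t)\,R(a_i,t)\vb e\,dt .
\]
Averaging Lemma~\ref{lem:fisher} over $\psi$, and using concavity of $g$, we obtain
\begin{equation}
\EX_\psi S\big(\NC([\psi])\big)\le3\ln(N+1)+\sum_{f,\vb e}g\big(\EX\|\vb h\|_*^2\big).
\label{eq:modes}
\end{equation}
For constant $f$ we have $|\vb h_i|^2\le\theta$. By~\eqref{eq:crude}, these terms contribute at most $4g(N\theta)\lesssim\ln(N+1)+\theta^{2/3}$.

\emph{Step 2: one Haar function.} Let $f$ have integral zero and support $[r,r+\ell]$. Then $\vb h_i=0$ outside the three classes
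\[
\mathcal I_0=\{i:a_i\le r,\ d_i\ge r+\ell\},\quad
\mathcal I_1=\{i:r<a_i<r+\ell\},\quad
\mathcal I_2=\{i:a_i\le r<d_i<r+\ell\}.
\]
Each class is an interval of indices, because arrivals and departures are ordered. Let $n_j$ be the size of $\mathcal I_j$, and let $\delta_j$ be the time between its first and last arrival (zero if it is empty). Let $\vb h^{(j)}$ be the restriction of $\vb h$ to $\mathcal I_j$.

For a nonempty class, let $a_*$ be its first arrival time and write
\[
\vb h_i=R(a_i,a_*)\tilde{\vb h}_i,\qquad \tilde{\vb h}_i=\int_{a_i}^{d_i}f(t)\,R(a_*,t)\vb e\,dt .
\]
At each time $t$, the members of the class that are in the buffer form an interval, and they all receive the same vector $f(t)R(a_*,t)\vb e$. Since $\int|f|=\sqrt\ell$, the triangle inequality and~\eqref{eq:squeeze} give $\|\tilde{\vb h}\|_*^2\lesssim\ell\Lambda(n_j)$ for every noise path. Also $|\vb h_i-\tilde{\vb h}_i|^2\le\ell\,\|R(a_i,a_*)-I\|^2$. By~\eqref{eq:crude} and~\eqref{eq:rot},
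\begin{equation}
\EX\|\vb h^{(j)}\|_*^2\lesssim\ell\sqrt{n_j}+\ell n_j/\sqrt L+\ell n_j\delta_j,\qquad j=1,2.
\label{eq:edge}
\end{equation}

For $\mathcal I_0$ we use $\int f=0$. Here $\tilde{\vb h}_i=R(a_*,r)\vb w$ for all $i$, where
\[
\vb w=\int f(t)\,(R(r,t)-I)\vb e\,dt .
\]
Cauchy--Schwarz and~\eqref{eq:rot} give $\EX|\vb w|^2\le2\ell^2$. Moreover, $\vb w$ is independent of the rotations $R(a_i,a_*)$, which precede time $r$. The same splitting therefore gives $\EX\|\vb h^{(0)}\|_*^2\lesssim\ell^2(\Lambda(N)+N\theta)$, while~\eqref{eq:crude} alone gives the bound $\ell^2N$. As $\Lambda(N)\le2N/\sqrt L$,
\begin{equation}
\EX\|\vb h^{(0)}\|_*^2\lesssim\ell^2Z .
\label{eq:bulk}
\end{equation}

\emph{Step 3: summation.} Since $g$ is subadditive, we may treat the four terms in~\eqref{eq:edge} and~\eqref{eq:bulk} separately. Fix $F$, the axis, the level $m$ and $j\in\{1,2\}$. The classes $\mathcal I_j$ of the $m$ functions at this level are disjoint intervals. Hence $\sum_fn_j\le N$, $\sum_f\delta_j\le\theta$, and $\sum_f\sqrt{n_j\delta_j}\le\sqrt{N\theta}$. By concavity,
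\begin{align*}
\sum_fg(\ell\sqrt{n_j})&\le m\,g(\theta\sqrt N\,m^{-3/2}),\\
\sum_fg(\ell n_j/\sqrt L)&\le m\,g(\theta NL^{-1/2}m^{-2}),\\
\sum_fg(\ell n_j\delta_j)\lesssim\sum_f\ln\big(1+\sqrt{\ell n_j\delta_j}\big)&\le m\,g(\theta\sqrt N\,m^{-3/2}),\\
\sum_fg(\ell^2Z)&\le m\,g(\theta^2Z\,m^{-2}).
\end{align*}
Sum over $m$ using~\eqref{eq:dyadic}, and substitute in~\eqref{eq:modes}.
\end{proof}

\begin{theorem}
\label{thm:ach}
There is an absolute constant $K$ such that, for every schedule of rate $\lambda$ and with $\ep=\kappa/\lambda$,
\[
C_{pj}\ge\lambda(1-K\ep^{1/2}),\qquad C_{jj}\ge\lambda(1-K\ep^{2/3}).
\]
More generally, let $L\le\ep^{-2/3}$ be a power of two. Codewords that are entangled only within consecutive groups of $L$ qubits achieve $\lambda(1-K\ep^{1/2}L^{-1/4})$ bits per unit time.
\end{theorem}

\begin{proof}
We may assume $\ep\le1$. It suffices to prove the last statement, since the first two follow by taking $L$ smallest and largest. Note that $\ep^{2/3}\le\ep^{1/2}L^{-1/4}$.

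Let $N'$ and $N$ be the least powers of two that are at least $\ep^{-2/3}$ and $\ep^{-3/4}$, respectively. Use the ensemble of Lemma~\ref{lem:ens} on blocks of length $N$. Call a block \emph{slow} if its span exceeds $\ep^{1/12}$. By~\eqref{eq:span}, the upper density of slow blocks is $\lesssim\ep^{1/6}$.

Apply Lemma~\ref{lem:block} to the blocks that are not slow. By~\eqref{eq:span} and Jensen's inequality, their long-run contribution to the output entropy per qubit is
\[
\lesssim\frac{\ln(N+1)}N+\ep^{2/3}+\ep^{1/2}L^{-1/4}+\ep\sqrt N\,\big(L^{-1/4}+\ep^{1/24}\big).
\]
Cut each slow block into pieces of length $N'$. Use subadditivity of entropy, then Lemma~\ref{lem:block} with $Z\le N'$, and then~\eqref{eq:span} for length $N'$. The slow blocks contribute
\[
\lesssim\ep^{1/6}\,\frac{\ln(N'+1)}{N'}+\ep^{2/3}+\ep^{1/2}L^{-1/4}+\ep\sqrt{N'} .
\]
Since $\ep\sqrt N\lesssim\ep^{5/8}$ and $\frac58+\frac1{24}=\frac23$, every term in the two displays is $\lesssim\ep^{1/2}L^{-1/4}$. Lemma~\ref{lem:code} completes the proof.
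\end{proof}

\section{Capacity of a Congested Buffer}
\label{sec:conv}

An upper bound needs some assumption on the schedule, since qubits that do not wait suffer no noise.

\begin{definition}
Fix $T>0$. Qubit $i$ is a \emph{witness} of the window $[kT,(k+1)T)$ if $a_i<kT$ and $d_i-kT\in[T/4,T/2]$. The window is \emph{loaded} if it has at least $\lambda T/8$ witnesses. We write $\Phi(T)$ for the expected lower density of the set of $k$ whose window is loaded.
\end{definition}

We shall reveal the net rotation over a window to the receiver. The remaining noise in that window then affects only the qubits that enter or leave during it. We must first show that enough noise remains.

\subsection{Noise Paths with a Common Endpoint}

Write $u\in SU(2)$ as $u_0I-i\,\vb u\cdot\vec\sigma$. For $u,v\in SU(2)$ and a pure state with Bloch vector $\vb r$, direct calculation gives
\begin{equation}
\tfrac12\Tr(u^\dagger v^\dagger uv)=1-2|\vb u\times\vb v|^2,\qquad
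|\langle u\rangle_{\vb r}|^2=1-|\vb u\times\vb r|^2 .
\label{eq:quat}
\end{equation}
Take $\kappa=1$ and $\gamma(t)=G(t,0)$ for $0\le t\le T$. Draw an endpoint from the law of $\gamma(T)$. Then draw three paths $\gamma_0,\gamma_1,\gamma_2$ independently from the conditional law of $\gamma$ given this endpoint. Put $u(t)=\gamma_0(t)^\dagger\gamma_1(t)$ and $v(t)=\gamma_0(t)^\dagger\gamma_2(t)$.

\begin{lemma}
\label{lem:bridge}
There is an absolute constant $b\in(0,1)$ with the following property. Let $T\le b$, and fix a finite list of times in $[T/4,T/2]$. With probability at least $1/2$, at least half of the listed times satisfy
\begin{equation}
|\vb u(t)\times\vb v(t)|\ge bT,\qquad|\vb u(t)|^2+|\vb v(t)|^2\le T/b .
\label{eq:good}
\end{equation}
\end{lemma}

\begin{proof}
We first show that the endpoint carries a bounded amount of information about the first half of the path. Let $t\le1$. In the spin-$j$ representation, $\gamma(t)$ has mean $\exp(-\frac t2((J^x)^2+(J^y)^2))$. Its eigenvalues are $e^{-t(2kl+k+l)/4}$, for integers $k,l\ge0$ with $k+l=2j$. By Fourier inversion on $SU(2)$, $\gamma(t)$ has a density $p_t$ with respect to Haar probability measure, and
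\[
p_t\le\sum_{k,l\ge0}(k+l+1)e^{-t(2kl+k+l)/4}
\le1+6\sum_{l\ge0}\sum_{k\ge1}k\,e^{-tk(2l+1)/4}\lesssim t^{-2}.
\]
Here we used symmetry in $k,l$ and $\sum_kke^{-kx}\le x^{-2}$. So the entropy $H(t)=-\int p_t\ln p_t$ is at least $2\ln t-O(1)$.

For the reverse bound, write $\gamma(t)=q_0I-i\,\vb q\cdot\vec\sigma$. The second moments of the components of $\vb q$ are the Pauli error probabilities of the symmetric GADC:
\[
\EX q_x^2=\EX q_y^2=\frac{1-e^{-t}}4\le\frac t4,\qquad \EX q_z^2=\frac{(1-e^{-t/2})^2}4\le\frac{t^2}{16}.
\]
Let $Q=(q_x^2+q_y^2)/t+q_z^2/t^2$, so that $\EX Q\le1$. Under Haar measure, $\vb q$ has a bounded density on $|\vb q|\le1/2$, and $Q\ge1/(4t)$ elsewhere. Hence $\int e^{-Q}\lesssim t^2$. Gibbs' inequality gives $H(t)\le\EX Q+\ln\int e^{-Q}\le2\ln t+O(1)$.

Let $X$ be the restriction of $\gamma$ to $[0,T/2]$. Given $X$, the endpoint $\gamma(T)$ has a translate of $p_{T/2}$ as its density. Therefore, for an absolute constant $K_0$,
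\[
I(X;\gamma(T))=H(T)-H(T/2)\le K_0 .
\]
Let $P$ be the joint law of the first halves of $\gamma_0,\gamma_1,\gamma_2$, and let $P_0$ be the law of three independent copies of $X$. Convexity of relative entropy gives $D(P\|P_0)\le3K_0$. By data processing, every event $\mathcal E$ satisfies
\begin{equation}
P(\mathcal E)\,\ln\frac1{P_0(\mathcal E)}\le3K_0+\ln2 .
\label{eq:transfer}
\end{equation}

We have $\gamma(t)=I-i(B^x_ts^x+B^y_ts^y)+O(t)$, with the error measured in root mean square. So under $P_0$, as $t\to0$, the pair $2t^{-1/2}(\vb u(t),\vb v(t))$ converges in law to $(\vb Z_1-\vb Z_0,\vb Z_2-\vb Z_0)$. The $\vb Z_j$ are independent standard Gaussian vectors in the $xy$ plane, and the two limit vectors are almost surely linearly independent.

Hence, for any $\delta>0$, we can choose $b$ so that~\eqref{eq:good} fails with $P_0$-probability at most $\delta$, for all $T\le b$ and $t\in[T/4,T/2]$. By Markov's inequality, it fails at more than half of the listed times with $P_0$-probability at most $2\delta$. Choose $\delta$ with $\ln(1/2\delta)\ge2(3K_0+\ln2)$, and apply~\eqref{eq:transfer}.
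\end{proof}

\subsection{Upper Bounds}

\begin{theorem}
\label{thm:conv}
There are absolute constants $c,\ep_0>0$ such that, for every schedule of rate $\lambda$ with $\ep=\kappa/\lambda\le\ep_0$,
\begin{align*}
C_{jj}&\le\lambda\big(1-c\,\Phi(\ep^{1/3}/\kappa)\,\ep^{2/3}\big),\\
\max(C_{pj},C_{jp})&\le\lambda\big(1-c\,\Phi(\ep^{1/2}/\kappa)\,\ep^{1/2}\big).
\end{align*}
\end{theorem}

\begin{proof}
Take $T=\ep^{1/3}$ for the first bound and $T=\ep^{1/2}$ for the second. With $\ep_0=b^3$ we have $T\le b$. Consider a code on $n$ qubits with a uniform message $M$.

\emph{Step 1: choosing windows.} Let $m$ be the number of loaded windows that end before $d_n$. Their witnesses are among the first $n$ qubits. Fatou's lemma gives $\liminf_n\EX m/n\ge\Phi(T)\ep/T$.

Join two of these windows by an edge if some qubit arrives in one and leaves in the other. The pairs (arrival window, departure window) are nondecreasing in both coordinates along the stream, so there are at most $2m$ edges. By Tur\'an's theorem, a graph of average degree at most $4$ has an independent set containing a fifth of its vertices. Choose such a set of windows, as a function of the schedule.

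\emph{Step 2: side information.} Generate the noise in each chosen window as follows, independently of all other noise. Draw $\gamma_0,\gamma_1,\gamma_2$ as above, and use them with probabilities $\frac12,\frac14,\frac14$. The path used has the correct law. Let $\GC$ consist of the schedule, these triples, and the noise increments outside the chosen windows. It is independent of $M$.

A qubit that neither arrives nor leaves in a given window is unaffected by which of the three paths is used there, because the paths have the same endpoint. Each qubit has an arrival or a departure in at most one chosen window. Given $\GC$, the channel is therefore
\[
\mathrm{id}\otimes\bigotimes_k\MC_{U_k,V_k},
\]
followed by a known tensor product of single-qubit unitaries. Here $k$ runs over the chosen windows. The unitaries $U_k=\bigotimes_iu_i$ and $V_k=\bigotimes_iv_i$ act on the qubits that arrive or leave in window $k$.

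For a witness that leaves at time $kT+t$, the pair $(u_i,v_i)$ is $(u(t),v(t))$ conjugated by $G(kT,a_i)$. Conjugation rotates both vectors, so it preserves~\eqref{eq:good}. Call a chosen window \emph{good} if at least $T/(16\ep)$ of its witnesses satisfy~\eqref{eq:good}. By Lemma~\ref{lem:bridge}, the number $\Gamma$ of good windows satisfies
\begin{equation}
\liminf_{n\to\infty}\frac{\EX\Gamma}n\ge\frac{\Phi(T)\,\ep}{10\,T}.
\label{eq:count}
\end{equation}
We show next that, given $\GC$, the decoder's information about $M$ is at most $n\ln2-c_1\Gamma$, for an absolute $c_1>0$. Fano's inequality and~\eqref{eq:count} then prove the theorem.

\emph{Step 3: arbitrary codes, $T=\ep^{1/3}$.} The normalized trace of $U_k^\dagger V_k^\dagger U_kV_k$ is a product of single-qubit factors, each of modulus at most one. A witness satisfying~\eqref{eq:good} has $bT\le|\vb u_i\times\vb v_i|\le T/(2b)\le1/2$. By~\eqref{eq:quat}, its factor lies between $0$ and $e^{-2b^2T^2}$. So for a good window,
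\[
\eta(U_k,V_k)\ge1-\exp\Big(-2b^2T^2\cdot\frac T{16\ep}\Big)=1-e^{-b^2/8}.
\]
Lemma~\ref{lem:comm} gives the required bound.

\emph{Step 4: product codewords or separable decoding, $T=\ep^{1/2}$.} For any unit vector $\vb r$,
\[
|\vb u\times\vb r|^2+|\vb v\times\vb r|^2\ge\frac{|\vb u\times\vb v|^2}{|\vb u|^2+|\vb v|^2}.
\]
Indeed, the left side is at least the second eigenvalue of $\vb u\vb u^T+\vb v\vb v^T$. The two largest eigenvalues have product $|\vb u\times\vb v|^2$ and sum $|\vb u|^2+|\vb v|^2$. Under~\eqref{eq:good}, the right side is at least $b^3T$.

For a good window and any pure product state $\varphi$, equation~\eqref{eq:quat} now gives $|\langle U_k\rangle_\varphi\langle V_k\rangle_\varphi|^2\le e^{-b^3/16}$. One of the two overlaps is therefore at most $e^{-b^3/64}$ in modulus. Since $\|[\varphi]+[U\varphi]\|_\infty=1+|\langle U\rangle_\varphi|$,
\[
\|\MC_{U_k,V_k}([\varphi])\|_\infty\le\tfrac34+\tfrac14e^{-b^3/64}=:e^{-c_1}.
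\]
The same holds for the adjoint channel. Thus, given $\GC$, both the whole channel and its adjoint map every pure product state to a state of operator norm at most $e^{-c_1\Gamma}$.

For product codewords and their mixtures, every output then has entropy at least $c_1\Gamma$, as required.

For separable decoding, refine the POVM into elements $w_y[\varphi_y]$ with product vectors $\varphi_y$ and $\sum_yw_y=2^n$. For every codeword, outcome $y$ has probability at most $w_ye^{-c_1\Gamma}$. The mutual information is at most the largest relative entropy from an outcome distribution to the distribution $(2^{-n}w_y)_y$. This is at most $n\ln2-c_1\Gamma$.
\end{proof}

\subsection{Design Consequences}
\label{sec:design}

We now return to the design problem of~\cite{SCJMT}: choosing the arrival rate $\lambda<\mu$ of an M/M/1 queue.

\begin{theorem}
\label{thm:mm1}
There are absolute constants $c,K,\ep_0>0$ such that the following holds for the first-come first-served M/M/1 queue with a shared bath. Let $(C,\alpha)$ be $(C_{jj},2/3)$ or $(C_{pj},1/2)$.
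\begin{enumerate}
\item[(a)] If $\ep=\kappa/\lambda\le\ep_0$ and $\lambda<\mu\le\lambda(1+\ep^\alpha)$, then $c\,\ep^\alpha\le1-C/\lambda\le K\ep^\alpha$.
\item[(b)] If $\kappa/\mu\le\ep_0/2$, then
\[
c\,(\kappa/\mu)^\alpha\le1-\frac1\mu\sup_{\lambda<\mu}C\le K(\kappa/\mu)^\alpha .
\]
\end{enumerate}
The left-hand inequalities also hold for $(C,\alpha)=(C_{jp},1/2)$.
\end{theorem}

\begin{proof}
The right-hand inequalities follow from Theorem~\ref{thm:ach}, letting $\lambda\uparrow\mu$ in (b).

For (a), the window length in Theorem~\ref{thm:conv} satisfies $\lambda T=\ep^{-\alpha}$, so the hypothesis reads $(\mu-\lambda)T\le1$. Generate services by a Poisson clock of rate $\mu$. A window is loaded if three events occur: at least $\mu T$ qubits are present at its start, the clock rings at most $\mu T$ times in its first half, and it rings at least $\mu T/8$ times in its second quarter.

The first event has stationary probability
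\[
(\lambda/\mu)^{\lceil\mu T\rceil}\ge\Big(1-\frac1{\mu T}\Big)^{\mu T+1},
\]
and this bound tends to $1/e$ as $\mu T\to\infty$. The other two events are independent of the first, and their probabilities tend to one. Since $\mu T\ge\ep^{-\alpha}$, the ergodic theorem gives $\Phi(T)\ge1/4$ when $\ep_0$ is small enough. Theorem~\ref{thm:conv} now applies.

For (b), we always have $C\le\lambda$ and $\ep\ge\kappa/\mu$. If $\lambda\le\mu/2$ or $\mu>\lambda(1+\ep^\alpha)$, then $C\le\mu(1-\frac12(\kappa/\mu)^\alpha)$. Otherwise $\ep\le\ep_0$, and (a) gives $C\le\mu(1-c(\kappa/\mu)^\alpha)$.
\end{proof}

With a shared bath, there is thus no need to keep $\lambda$ away from $\mu$: running arbitrarily close to saturation gives the optimal order of loss. On the other hand, giving up entanglement at either end multiplies the loss by a factor of at least order $(\mu/\kappa)^{1/6}$.

The same exponents hold for a fixed delay line, $a_i=i/\lambda$ and $d_i=a_i+W$, whenever $\ep$ is small and $\kappa W\ge\ep^{1/3}$. In that case $\Phi=1$ for both window lengths in Theorem~\ref{thm:conv}.

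\section{Discussion and Conclusion}
\label{sec:end}

Private and shared baths give every qubit the same symmetric GADC, but they lead to opposite design rules. With private baths, capacity is governed by how long the qubits wait, and entanglement is of no use. With a shared bath in a congested queue, the order of the loss is set by how quickly neighbouring qubits enter and leave. Entanglement then changes its exponent from $1/2$ to $2/3$. Single-qubit decoherence data are therefore not enough to predict the capacity of a buffer.

Our results give orders of magnitude, and we have not found the leading constants. For separable decoding we have proved only a lower bound on the loss. We have also not determined the loss at lighter loads than those in Theorem~\ref{thm:mm1}(a).

Two extensions of the model seem especially worthwhile. An asymmetric GADC is not a mixture of rotations, and both halves of our proof use that representation, so the exponent at finite temperature is open. A bath with a finite correlation length would interpolate between~\eqref{eq:private} and Theorem~\ref{thm:mm1}, and would show how much sharing is needed before entanglement pays.

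\end{document}
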